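# On testing weak acyclicity of two-player game structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite two-player game structure has a Nash equilibrium for all payoffs as soon as it is determined, *i.e.* has one for all win-lose payoffs. Le Roux asked for a characterisation, or a precise approximation, of the structures where an equilibrium can moreover always be reached by individual improvements. For determined structures with $k\ge 3$ outcomes, this article finds the least number of preference pairs on which this property has to be tested. It is exactly $k!\,(k-3)!$ for best-response improvement and real payoffs. For unrestricted improvement and preferences without ties, it is an explicit sum asymptotic to $k!\,(k-1)!$. No finite set of payoffs suffices for all $k$.

Recognising these structures is coNP-complete, and so it remains for determined ones. It is even NP-hard to tell the structures where three best responses always suffice from those where some preferences make the only equilibrium unreachable. With two in place of three, the distinction can be made in quasi-polynomial time.

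**Keywords:** Nash equilibrium, game forms, weak acyclicity, transfer theorems, lower bounds.

## 1 Introduction

The designer of an interaction fixes its rules, but usually not the preferences of the participants. It is therefore natural to ask which rules let the players find an equilibrium whatever they prefer. This article studies the question for two players, in the setting of Le Roux [12].

**Definition 1 (Structures, pairs, and improvement).** A *structure* over a finite set $O$ of outcomes is a function $v:S_a\times S_b\to O$, where $S_a$ (the rows) and $S_b$ (the columns) are finite and non-empty. The elements of $S:=S_a\times S_b$ are the *profiles*.

- A *pair* $P=(\prec_a,\prec_b)$ consists of two strict weak orders on $O$, *i.e.* of two preferences induced by real payoffs. It is *linear* if neither order has ties. The notation $x\preceq_a y$ means that $y\prec_a x$ is false.
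- In an *improvement step*, Player $a$ changes the row, or Player $b$ changes the column, and obtains an outcome that she strictly prefers. The step is *maximising* if she obtains a best outcome available to her. A profile without improvement steps is a *Nash equilibrium* (NE).
- The game is *weakly acyclic* if from every profile some sequence of improvement steps reaches an NE.

**Definition 2 (Determinacy and test families).** A structure is *determined*, or tight, if for every $W\subseteq O$ some row has all its outcomes in $W$ or some column has none.

A structure *passes* a pair if the resulting game is weakly acyclic, and *fails* it otherwise. Allowing only maximising steps defines *max-passes* and *max-fails*. A set $\mathcal F$ of pairs on $O$ is

- a *test family* if every determined structure over $O$ that passes all of $\mathcal F$ passes all linear pairs;
- a *max-test family* if every determined structure over $O$ that max-passes all of $\mathcal F$ max-passes all pairs.

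Weak acyclicity lies between two properties that are well understood for structures. The weaker one is existence of an NE. It holds for all pairs iff the structure is determined (Gurvich [5], see also [13]), and this is decidable in quasi-polynomial time [4]. The stronger one is termination of every improvement sequence. It holds for all pairs iff every $2\times2$ substructure has a constant row or column (Boros, Gurvich, Makino and Papp [2], and [12]), and this is decidable in quadratic time. Each property thus enjoys a transfer theorem: it holds for all payoffs once it holds for the payoffs $(1,0)$ and $(0,1)$.

Le Roux [12, Section 4] considered a similar transfer for weak acyclicity, from the payoffs $(2,0)$, $(1,1)$ and $(0,2)$. He refuted it with the left-hand structure below, which fails the pair $z\prec_a p\prec_a q$, $z\prec_b q\prec_b p$.

$$
\begin{array}{|c|c|c|c|}\hline q&p&z&z\\\hline p&q&z&z\\\hline z&z&q&z\\\hline z&z&z&z\\\hline\end{array}
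\qquad\qquad
\begin{array}{|c|c|c|}\hline q&p&z\\\hline p&q&z\\\hline z&z&z\\\hline\end{array}
$$

He then asked for a characterisation, or at least a precise approximation, of the structures that are always weakly acyclic [12, Section 5].

Section 2 proves a transfer theorem for weak acyclicity, and Section 3 shows that it is exactly optimal. For $k=|O|\ge3$, the least sizes of a max-test family and of a test family are, respectively,

$$
M_k:=k!\,(k-3)!\qquad\text{and}\qquad N_k:=\sum_{j=2}^{k-1}\binom kj\,j!\,I_j\ \sim\ k!\,(k-1)!.
$$

Here $I_j$ counts the permutations of $\{1,\dots,j\}$ that map no proper non-empty initial segment onto itself. So one can save a factor of order $k^3$, respectively $k$, over trying all $k!^2$ linear pairs, and no more.

Section 4 turns to arbitrary algorithms. Recognition is coNP-complete, and every sufficient condition that covers the structures always solvable in three maximising steps is coNP-hard. For two steps there is a quasi-polynomial such condition. For linear pairs, the exponent $2$ in the running time $k!^2$ of exhaustive search is optimal under the strong exponential time hypothesis.

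Three remarks relate this to earlier work. First, Kukushkin [9, 10] found classes of structures that are always weakly acyclic, among them those of perfect information. Meir, Polukarov, Rosenschein and Jennings [15] separated weak from restricted acyclicity of structures. Sufficient conditions for single games appear in [1, 3, 16]. To my knowledge, neither the size of test families nor the complexity of recognition was known. Weak acyclicity of a single matrix game is easy to decide, so the hardness here comes from the quantification over preferences.

Second, two ingredients are borrowed. The border filled with $z$ comes from Le Roux's example, whose preferences are the case $k=3$ of the framed pairs below. The proof of Lemma 5 starts with Gurvich's lexicographic argument, in the form given by Gurvich and Naumova [6].

Third, [12, Section 4] states that antagonist games with an NE are weakly acyclic. This can fail when payoffs are repeated: in the right-hand structure above, with $p\prec_a z\prec_a q$ and the reverse order for $b$, no improvement step enters the only NE. That statement is not used here.

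## 2 Traps and a transfer theorem

A *line* is a row or a column. The *mover* of a line is the player who can move along it, namely $a$ for a column and $b$ for a row. Let $[\ell]$ be the set of outcomes on a line $\ell$, and let $\ell\cap\ell'$ be the profile where a row and a column cross.

**Definition 3 (Best responses, traps, and witnesses).** Fix a structure and a pair.

- Write $\ell\to\ell'$, and call $\ell'$ a *best response* to $\ell$, if the outcome of $\ell\cap\ell'$ is best in $[\ell]$ for the mover of $\ell$. For a linear pair this outcome is denoted by $\operatorname{top}(\ell)$.
- A *trap* is a non-empty set of lines that is closed under $\to$ and none of whose lines contains an NE.
- A *witness* (resp. *max-witness*) is a non-empty set of profiles that contains no NE and is closed under improvement steps (resp. maximising steps).
- For a set $T$ of profiles, $L(T)$ is the set of lines along which some improvement step starts from a profile of $T$.

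Note that $\ell\cap\ell'$ is an NE iff $\ell\to\ell'\to\ell$. A structure fails (resp. max-fails) a pair iff there is a witness (resp. max-witness), as is seen by considering the profiles that cannot reach an NE. Every witness is a max-witness. Lemma 4 translates between profiles and lines.

**Lemma 4.**

1. *If $T$ is a max-witness, then $L(T)$ is a trap, and $\ell\cap\ell'\in T$ whenever $\ell\in L(T)$ and $\ell\to\ell'$.*
2. *A structure max-fails a pair iff there is a trap.*
3. *A trap remains a trap under any change of pair that gives none of its lines a new best response, for instance under breaking ties.*

*Proof.* 1. The set $L(T)$ is non-empty since $T$ is non-empty and has no NE. Let $\ell\in L(T)$ and $\ell\to\ell'$. A maximising step leads from $T$ to $\ell\cap\ell'$, so this profile is in $T$ and is not an NE. The mover of $\ell$ cannot improve there, so the mover of $\ell'$ can, and $\ell'\in L(T)$. An NE on $\ell$ would be one of the profiles just considered, so there is none.

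2\. One direction follows from the first item. Conversely, given a trap $L$, let $T:=\{\ell\cap\ell'\mid \ell\in L,\ \ell\to\ell'\}$. It has no NE. A maximising step from such a profile is along $\ell'\in L$, so it ends in $T$.

3\. The set is still closed under $\to$, and a cycle $\ell\to\ell'\to\ell$ within it would have existed before. ∎

Lemma 5 is where determinacy is used. It says that a trap always leaves some outcome unused.

**Lemma 5.** *Let $L$ be a trap for a determined structure and a linear pair.*

1. *There is a column $c^*$ such that $x\prec_a\operatorname{top}(c)$ for all $x\in[c^*]$ and all columns $c\in L$. The symmetric statement holds for rows.*
2. *Some outcome differs from $\operatorname{top}(\ell)$ for all $\ell\in L$.*

*Proof.* Give weight $2^i$ to the $i$-th best outcome of $a$, and let $r$ be a row such that $[r]$ has least total weight. For $o\in[r]$, the set

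$$W_o:=\{x\in[r]\mid x\prec_a o\}\cup\{x\in O\mid o\prec_a x\}$$

is lighter than $[r]$, because $o$ outweighs all better outcomes together. So no row has all its outcomes in $W_o$, and by determinacy some column $c_o$ avoids $W_o$. Since $[r]\setminus W_o=\{o\}$, we get $v(r,c_o)=o=\operatorname{top}(c_o)$.

Taking $o=\operatorname{top}(r)$ shows that $r$ contains an NE, so $r\notin L$. Now let $o$ be the worst outcome of $[r]$ for $a$, and let $c^*:=c_o$. The row $r$ is not a best response to any column $c\in L$, so

$$\operatorname{top}(c^*)=o\preceq_a v(r,c)\prec_a\operatorname{top}(c).$$

Determinacy is symmetric in the players, so there is a row $r^*$ with the symmetric property. The outcome $v(r^*,c^*)$ proves the second item. ∎

Definition 6 describes the pairs to be tested.

**Definition 6 (Critical and framed pairs).** Given a linear pair, the non-empty subsets of $O$ that are upward closed for both orders are nested. The least one is the *core* of the pair.

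- A linear pair is *critical* if its core $B$ satisfies $2\le|B|<|O|$. Two critical pairs are *equivalent* if they have the same core and agree on it.
- A linear pair is *framed* if there are distinct $z,p,q$ such that the orders, listed from worst to best, read $z,p,\dots,q$ for $a$ and $z,q,\dots,p$ for $b$.

A framed pair is critical, with core $O\setminus\{z\}$. There are $k(k-1)(k-2)\cdot(k-3)!^2=M_k$ framed pairs.

A class of critical pairs is given by a core of some size $j$, one of the $j!$ orders on it for $a$, and one of $I_j$ orders for $b$. So there are $N_k$ classes. Every class contains a pair with a common worst outcome, so $N_k\le k!\,(k-1)!$. Also $N_k\ge k!\,I_{k-1}$, and $j!-I_j\le\sum_{0<i<j}i!\,(j-i)!=O((j-1)!)$. Hence $N_k\sim k!\,(k-1)!$.

**Theorem 7.** *Let $|O|\ge3$.*

1. *The framed pairs form a max-test family.*
2. *Choosing one critical pair in each equivalence class yields a test family.*

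*Proof.* 1. Assume that a determined structure max-fails some pair. By Lemma 4 there is a trap $L$ for some linear pair. Let $U_a$ be the set of the tops of its columns, and $U_b$ the set of the tops of its rows. Both are non-empty. Let $q$ be the best element of $U_a$ for $a$, and $p$ the best element of $U_b$ for $b$.

Suppose that $p=\operatorname{top}(c)$ for a column $c\in L$, and let $c\to r$. Then $r\in L$ and $p\preceq_b\operatorname{top}(r)\preceq_b p$, so $(r,c)$ is an NE, which is impossible. So $p\notin U_a$, and likewise $q\notin U_b$. Lemma 5 gives some $z\notin U_a\cup U_b$. The outcomes $z,p,q$ are therefore distinct.

Define a new order for $a$ by listing, from worst to best, $z$, then $p$, then the other outcomes outside $U_a$, and then $U_a$ in its old order. Proceed symmetrically for $b$. The new pair is framed, and every line of $L$ keeps its top. By Lemma 4 the structure max-fails the new pair.

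2\. Assume that a determined structure fails a linear pair $P$, with witness $T$. By Lemma 5, some $z$ is the top of no line of $L(T)$. Let $P'$ be obtained by moving $z$ to the bottom of both orders, and let $T':=T\setminus v^{-1}(z)$.

Then $T'$ is a witness for $P'$. It is non-empty by Lemma 4(1). A $P'$-step from $T'$ does not lead to the outcome $z$, so it is also a $P$-step and stays in $T'$. Finally, every profile of $T'$ has a $P$-step to the top of some line of $L(T)$, and this is also a $P'$-step.

Let $T''\subseteq T'$ be a minimal witness for $P'$, and let $B:=v(T'')$. Then $z\notin B$, and $|B|\ge2$ since there are steps within $T''$. If a non-empty $B'\subseteq B$ is upward closed within $B$ for both orders, then $T''\cap v^{-1}(B')$ is a witness, so $B'=B$.

Consequently, the linear pairs that agree with $P'$ on $B$, and place $B$ above $O\setminus B$ for both players, form a class of critical pairs. Each of them has the same steps from $T''$ as $P'$ has. So the structure fails every pair in this class. ∎

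## 3 Optimality of the transfer theorem

This section builds, for each class of critical pairs, a structure whose failure reveals the class. The structures are described by graphs.

**Definition 8 (Structure of a labelled graph).** Let $z\in O$, and let $\Gamma$ be a finite simple bipartite graph with parts $V_a,V_b$ and with edges labelled by outcomes. The structure $G(\Gamma,z)$ has rows $V_a\cup\{\bot_a\}$ and columns $V_b\cup\{\bot_b\}$. A profile that is an edge has its label as outcome. All other profiles have outcome $z$.

This structure is determined: use $\bot_a$ if $z\in W$, and $\bot_b$ otherwise. A *pendant path* at a vertex is a path of new vertices attached to it by one end. A *spur* is a pendant path with one edge.

**Observation 9.** *For any pair, a sequence of best responses that starts in a trap of $G(\Gamma,z)$ is a walk in $\Gamma$ that never immediately retraces an edge. In particular, it never moves outwards on a pendant path.*

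*Proof.* The lines $\bot_a$ and $\bot_b$ cross at an NE, so they are not in the trap. Hence $z$ is a best outcome of no line of the trap, and best responses follow edges. Retracing an edge would give an NE. Every sequence of best responses can be prolonged forever, so one that moves outwards on a pendant path would have to turn back. ∎

Given a pair $P$, let $\prec_i$ stand for $\prec_a$ if $i$ is even and for $\prec_b$ if $i$ is odd. An *alternating cycle* is a sequence $(o_i)_{i\in\mathbb Z_{2m}}$ of outcomes, with $m\ge2$ and repetitions allowed, such that $o_i\prec_i o_{i+1}$ for all $i$. Lemma 10 turns it into a structure that checks comparisons.

**Lemma 10.** *Let $P$ be a pair in which $z$ is the unique worst outcome of both players, and let $(o_i)$ be an alternating cycle for $P$. There is a determined structure $G$ with the following properties, where $P'=(\prec'_a,\prec'_b)$ is any pair.*

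1. *$G$ fails $P$.*
2. *If $G$ max-fails $P'$, then $u\prec_i o_{i+1}$ implies $u\prec'_i o_{i+1}$.*
3. *If $G$ fails $P'$, and $u$ is not a best outcome for $\prec'_{i+1}$, then $u\preceq_i o_i$ implies $u\preceq'_i o_i$.*

*Proof.* Start with a cycle on distinct vertices $\ell_i$, $i\in\mathbb Z_{2m}$, where $\ell_i$ is a column for even $i$ and a row for odd $i$. Label the edge $\ell_{i-1}\ell_i$ with $o_i$. Attach to each $\ell_i$

- a spur labelled $u$, for each $u\prec_i o_{i+1}$;
- a pendant path with two edges, labelled $u$ and then $y$, for each $u\preceq_i o_i$ and each $y\in O$.

Let $G:=G(\Gamma,z)$ for the resulting graph $\Gamma$.

1\. Let $T$ consist of the edges of the cycle and, for each $i$, of the spurs at $\ell_i$ with a label $u\succ_i o_i$. The edge $\ell_i\ell_{i+1}$ is the unique best profile on $\ell_i$. So every profile of $T$ has an improvement step, and the edge $\ell_{i-1}\ell_i$ has steps along $\ell_i$ only. A spur at $\ell_i$ also has steps along $\ell_i$ only, since the rest of its other line is filled with $z$. All these steps end on $\ell_i$ at an outcome better than $o_i$, hence in $T$. So $T$ is a witness.

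2\. Let $L$ be a trap for $P'$. By Observation 9, best responses from $L$ lead to the cycle, so some $\ell_i$ is in $L$. No best response to $\ell_i$ enters a pendant path. Nor is $\ell_{i-1}$ a best response, since a spur at $\ell_i$ has the same label $o_i$. So $\ell_{i+1}$ is the only best response to $\ell_i$. By induction, every $\ell_i$ is in $L$ and has $\ell_{i+1}$ as its only best response. Comparing with the spurs gives the claim.

3\. Let $T$ be a witness for $P'$. The previous paragraph applies to $L(T)$, so every edge of the cycle is in $T$ by Lemma 4(1). Let $u\preceq_i o_i$ and $u\prec'_{i+1}y$, and suppose that $o_i\prec'_i u$. Then the first edge of the pendant path $u,y$ at $\ell_i$ is in $T$. The other player can improve from there, so the middle vertex of this path is in $L(T)$.

By Observation 9, the best response to the middle vertex is $\ell_i$. This contradicts $u\prec'_{i+1}y$. ∎

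Lemma 11 supplies an alternating cycle that visits enough outcomes.

**Lemma 11.** *Let $P$ be critical with core $B$. Let $q$ and $\alpha$ be the best and worst elements of $B$ for $a$, and let $p$ and $\beta$ be those for $b$. Then $\{p,\alpha\}\cap\{q,\beta\}=\emptyset$. Moreover, some alternating cycle within $B$ has every element of $B\setminus\{p,\alpha\}$ at an odd position and every element of $B\setminus\{q,\beta\}$ at an even position.*

*Proof.* Since $|B|\ge2$, we have $p\ne\beta$ and $q\ne\alpha$. If $p=q$ then $\{p\}$ contradicts the minimality of the core. If $\alpha=\beta$ then $B\setminus\{\alpha\}$ does.

Consider the finite sequences $p=o_0\prec_a o_1\prec_b o_2\prec_a\cdots$. They stay in $B$, and $p,q,p$ is one of them. Let $X$ and $Y$ be the sets of outcomes that occur in them at even and odd positions, respectively. Let $x_0$ be the worst element of $X$ for $a$, and $y_0$ the worst element of $Y$ for $b$. Then $Y=\{y\mid x_0\prec_a y\}$ and $X=\{x\mid y_0\prec_b x\}$, so

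$$X\cup Y=\{o\mid x_0\preceq_a o\}=\{o\mid y_0\preceq_b o\}.$$

This set is upward closed for both players, so it equals $B$. Hence $Y=B\setminus\{\alpha\}$ and $X=B\setminus\{\beta\}$.

A sequence ending with $w\neq p$ at an odd position returns to $p$ by $w\prec_b p$. A sequence ending with $w\ne q$ at an even position returns by $w\prec_a q\prec_b p$. Concatenating such closed sequences gives the cycle. ∎

Theorem 12 allows the tests to have ties, that is, to use arbitrary real payoffs.

**Theorem 12.** *Let $|O|=k\ge3$. The least size of a test family is $N_k$, and the least size of a max-test family is $M_k$.*

*Proof.* The upper bounds are Theorem 7. In each class of critical pairs, choose a pair $P$ with a common worst outcome $z$. Let $G_P$ be the structure that Lemma 10 builds from the cycle of Lemma 11, whose notation we keep.

The structure $G_P$ fails $P$, and so also max-fails it. A test family must therefore contain a pair that $G_P$ fails, and a max-test family must contain one that it max-fails. Let us show that one pair cannot serve for two classes in the first case, or for two framed pairs in the second.

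Assume first that $G_P$ max-fails $P'$. By Lemma 10(2),

$$u\prec_a w\ \text{ and }\ w\in B\setminus\{p,\alpha\}\quad\Longrightarrow\quad u\prec'_a w,\tag{1}$$

and symmetrically for $b$. In particular, $q$ and $p$ are the unique best outcomes for $\prec'_a$ and $\prec'_b$, respectively. So they can be read off $P'$.

If $P$ is framed, then $\alpha=p$ and $\beta=q$. By (1), the orders $\prec'_a$ and $\prec_a$ agree on $O\setminus\{p\}$. Since $p$ is second worst for $\prec_a$, this order is determined by $P'$, and likewise for $\prec_b$. This proves the bound $M_k$.

Assume now that $G_P$ fails $P'$, with $P$ from any class. Then (1) holds, and moreover

$$u\prec_a w\ \text{ and }\ w\in B\quad\Longrightarrow\quad u\preceq'_a w,\tag{2}$$

and symmetrically for $b$. Indeed, only $w\in\{p,\alpha\}$ needs an argument. Such a $w$ occurs at an even position. Also $u\prec_a w\preceq_a p$ gives $u\ne p$, hence $u\prec'_b p$, so Lemma 10(3) applies.

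By (2), no step of $\prec'_a$ or $\prec'_b$ leaves $B$. By Lemma 10(2), the alternating cycle, which visits all of $B$, is also one for $P'$. So $B$ is the set of outcomes reachable from $p$ by such steps, and is determined by $P'$.

Finally, (1) and (2) show that $\prec_a$ is obtained on $B$ from $\prec'_a$ by breaking a possible tie involving $p$ in favour of $p$. Symmetrically, $\prec_b$ is determined on $B$. So $P'$ determines the class of $P$, which proves the bound $N_k$. ∎

The first values are as follows.

| $k$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $M_k$ | 6 | 24 | 240 | 4320 |
| $N_k$ | 6 | 84 | 1760 | 56190 |

For structures not known to be determined, it suffices to add the $2^k$ win-lose pairs, so the asymptotics are the same. Corollary 13 extends Le Roux's counterexample from his three payoff vectors to any finite set.

**Corollary 13.** *For every finite non-empty $D\subseteq\mathbb R^2$, some determined structure max-passes every instantiation with payoffs in $D$, and yet fails a linear pair.*

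*Proof.* Take $G_P$ for a framed pair $P$ on $k=|D|+2$ outcomes. By (1), max-failure requires at least $k-1$ distinct payoffs for $a$. ∎

### 3.1 Preferences with ties

The first item of Theorem 7 covers all real payoffs, whereas the conclusion of the second concerns linear pairs only. Proposition 14 shows that no family of linear tests can lift this restriction.

**Proposition 14.** *Some determined structure with five outcomes passes all linear pairs, but fails a pair with one tie.*

*Proof.* Let $z\prec_a p\prec_a\{x,y\}\prec_a q$, with $x$ and $y$ tied, and let $z\prec_b q\prec_b x\prec_b y\prec_b p$. Apply Lemma 10 to the alternating cycle $p,q,x,q,y,q$. The resulting structure fails this pair.

Suppose that it fails $P'$. Item 2 with $i=5$ gives $x\prec'_b p$ and $y\prec'_b p$. Item 3 with $i=2$ and $i=4$ then gives $y\preceq'_a x$ and $x\preceq'_a y$. So $P'$ is not linear. ∎

## 4 Recognising the weakly acyclic structures

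Theorem 12 leaves room for a characterisation that inspects the matrix instead of testing preferences. Theorem 15 rules out an efficient one unless P = NP. It reduces from hypergraph 2-colourability, which is NP-complete [14]: given a non-empty set $E$ of non-empty subsets of a finite set $V$, can $V$ be coloured red and blue so that every $e\in E$ has both colours?

Structures are given as explicit matrices. Improvement steps, NE and weak acyclicity are defined for arbitrary acyclic preference relations just as in Definition 1.

**Theorem 15.** *From a hypergraph $H$ one can build in polynomial time a determined structure $G_H$, with more than one profile, such that the following hold.*

1. *If $H$ is 2-colourable, then for some linear pair, and also for some instantiation with the payoffs $(1,0),(0,1),(0,0)$, the game has a unique NE and no improvement step enters it.*
2. *Otherwise, the game is weakly acyclic for all acyclic preferences. Moreover, for every pair of strict weak orders, every profile reaches an NE in at most three maximising steps.*

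*Proof.* Identify $V$ with $\mathbb Z_n$, and let $O:=V\sqcup\{z\}$. Each player has the strategy $\bot$ and the strategies $(e,x,i)\in E\times V\times V$. The row $(e,x,i)$ and the column $(f,y,j)$ yield $i+j$ if

$$i+j\in(e\cup\{x\})\cap(f\cup\{y\}).$$

All other profiles yield $z$. The structure is symmetric, and it is determined thanks to the lines $\bot$.

For every $o\in e\cup\{x\}$ and every $f\in E$, the line $(e,x,i)$ crosses the line $(f,o,o-i)$ at the outcome $o$. Hence $[(e,x,i)]=e\cup\{x,z\}$, and:

$(\ast)$ if $o\neq z$ occurs on a line and $f\in E$, then this line is crossed at the outcome $o$ by a line whose set of outcomes is $f\cup\{o,z\}$.

1\. Give the payoffs $(1,0)$ to the red vertices, $(0,1)$ to the blue ones and $(0,0)$ to $z$, or take any linear refinement of these preferences. Every line other than $\bot$ contains both colours. So an NE outside the column $\bot$ is red, hence outside the row $\bot$, hence blue, which is absurd. By symmetry, the only NE is $(\bot,\bot)$. Both its lines are constant, so no step enters it.

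2\. Fix acyclic preferences. Call *move* a non-empty sequence of improvement steps along one line that ends at an outcome on which the mover cannot improve within this line. A player who can improve has a move. If a move ends at some outcome, it can end at any profile of the line with this outcome. For strict weak orders, a move can be replaced by one maximising step. So it suffices to reach an NE in three moves. Note that a move ending at $z$ can end on the crossing line $\bot$, at an NE.

Start from a profile that is not an NE. By symmetry, assume that $b$ has a move along the row $r$ to an outcome $x$, and that $x\ne z$. By $(\ast)$, for each $f\in E$ there is a column $c_f$ with $v(r,c_f)=x$ and $[c_f]=f\cup\{x,z\}$.

If some $(r,c_f)$ is an NE, we are done. Otherwise, from each $(r,c_f)$ Player $a$ has a move to some $y_f\neq x$. We are again done if some $y_f$ is $z$, so assume that $y_f\in f$ for all $f$.

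The set $Y:=\{y_f\mid f\in E\}$ meets every edge. Colouring $Y$ red and its complement blue leaves some edge $e$ monochromatic, so $e\subseteq Y$. For any $y=y_f\in e$, property $(\ast)$ lets the second move end at the outcome $y$, on $c_f$ and on a row whose set of outcomes is $e\cup\{z\}$.

If some $y\in e$ is maximal for $b$ in $e\cup\{z\}$, this gives an NE in two moves. Otherwise $z$ is the only maximal element, and a third move ends at $z$. ∎

Let $\mathcal W$ be the class of structures that pass all linear pairs. Let $\mathcal W_d$ be the class of those where, for all linear pairs, every profile reaches an NE in at most $d$ maximising steps.

**Corollary 16.** *Every class $\mathcal C$ with $\mathcal W_3\subseteq\mathcal C\subseteq\mathcal W$ is coNP-hard. Moreover, each of the following properties is coNP-complete, even for determined structures:*

- *weak acyclicity for all linear pairs;*
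- *weak acyclicity for all real payoffs;*
- *weak acyclicity for all acyclic preferences;*
- *weak acyclicity for all instantiations with $(1,0),(0,1),(0,0)$;*
- *max-passing all pairs.*

*Proof.* Hardness follows from Theorem 15. For membership in coNP, guess the preferences and search the improvement graph. ∎

### 4.1 The two-step case

Proposition 17 shows that the number three in Corollary 16 cannot be lowered, unless every problem in NP has a quasi-polynomial algorithm.

**Proposition 17.** *Let $\mathcal C$ be the class of determined structures satisfying the following condition. For every row $r$, column $c$, and distinct $p,q\in[r]$ with $q\notin[c]$, some column $c'$ has $v(r,c')=p$ and $[c']\subseteq[c]\cup\{p\}$.*

*Then $\mathcal C$ is decidable in quasi-polynomial time, it contains $\mathcal W_2$, and its members max-pass all pairs. In particular, $\mathcal W_2\subseteq\mathcal C\subseteq\mathcal W$.*

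*Proof.* Determinacy says that the monotone DNFs whose terms are the sets $[r]$ and the sets $[c]$, respectively, are dual. Fredman and Khachiyan [4] decide duality of monotone DNFs of total size $n$ in time $n^{o(\log n)}$. The other condition takes polynomial time.

Consider a structure in $\mathcal W_2$. It is determined: if $W$ violated determinacy, no NE would exist when $a$ ranks $W$ on top and $b$ ranks it at the bottom.

Given $r,c,p,q$ as above, choose a linear order $\prec_a$ with $p$ worst, $q$ best, and $[c]\cup\{p\}$ downward closed. Let $\prec_b$ be its reverse. From a profile of $r$ with outcome $q$, only $b$ can improve, and a maximising step leads to some $(r,c')$ with outcome $p$. A second step can only be along $c'$. So one such column $c'$ contains an NE $(r',c')$. Then $\operatorname{top}(c')=v(r',c')\preceq_a v(r',c)$, whence $[c']\subseteq[c]\cup\{p\}$.

Finally, suppose that a member of $\mathcal C$ max-fails some pair. By Lemma 4 it has a trap $L$ for a linear pair. Take a column $c\in L$ and a row $r$ with $c\to r$. Let $q:=\operatorname{top}(c)$ and $p:=\operatorname{top}(r)$. These are distinct elements of $[r]$, since $(r,c)$ is not an NE.

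The column $c^*$ of Lemma 5 avoids $q$, so some column $c'$ has $v(r,c')=p$ and $[c']\subseteq[c^*]\cup\{p\}$. Since $r\to c'$, we have $c'\in L$, and Lemma 5 gives $\operatorname{top}(c')\notin[c^*]$. So $\operatorname{top}(c')=p$ and $(r,c')$ is an NE, a contradiction. ∎

### 4.2 Dependence on the number of outcomes

Trying all linear pairs takes time $k!^2\,|S|^{O(1)}$. Theorem 18, proved in the appendix, is a counterpart of Theorem 12 for arbitrary algorithms. It assumes the strong exponential time hypothesis (SETH) [7]: for every $\delta>0$ there is $d$ such that $d$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\delta)n})$.

**Theorem 18.** *Assume SETH and let $\epsilon>0$. No algorithm decides in time $(k!)^{2-\epsilon}\,|S|^{O(1)}$ whether a determined structure with $k$ outcomes passes all linear pairs. The same holds for max-passing.*

## 5 Future work

Three questions remain. First, how many tests certify weak acyclicity under unrestricted improvement for all real payoffs? Theorem 12 gives the lower bound $N_k$, and Proposition 14 shows that tests with ties are needed in general. Second, Proposition 17 places a tractable class above $\mathcal W_2$, but does not give the complexity of $\mathcal W_2$ itself. Third, Lemma 5 relies on two-player determinacy, and it is unclear what could replace it for more players.

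## Appendix

The proof of Theorem 18 stores about $\log k$ bits in the position of each outcome in each order, in the spirit of the lower bounds for permutation problems in [8, 11]. Lemma 19 lets a structure read these bits. A *comparison* is an expression $x\prec_a y$ or $x\prec_b y$ with $x\neq y$.

**Lemma 19.** *Given a non-empty list of conjunctions of comparisons over a finite set $X$, one can build in polynomial time a determined structure over $X\sqcup\{p,q,z\}$ that fails some linear pair iff some linear pair on $X$ falsifies every conjunction. The same holds for max-failing.*

*Proof.* We describe a labelled directed graph $\Gamma$ and take $G(\Gamma,z)$, ignoring the directions. Start with a row $h$. For each conjunction, add a *main path* from $h$ through new vertices. Its labels read $p\,q$, followed by one block for each comparison. For each block, add a *return path* through new vertices, from the tail of its arc labelled $y$ to $h$. The labels are as follows.

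| version | comparison | block | return path |
|---|---|---|---|
| failing | $x\prec_a y$ | $x\,y\,p\,q$ | $q\,p\,q$ |
| failing | $x\prec_b y$ | $p\,x\,y\,q$ | $p\,q$ |
| max-failing | $x\prec_a y$ | $p\,y\,p\,q$ | $x\,p\,q$ |
| max-failing | $x\prec_b y$ | $p\,q\,y\,q$ | $x\,q$ |

The graph is simple and bipartite, and the mover at the branching vertex of a block is the player of its comparison. At each vertex built so far, all incoming arcs have the same label; add a spur with this label. At $h$ and at each successor of $h$, also add one *extra spur* for each label in $X$.

Assume that the structure fails (resp. max-fails) a linear pair, with witness (resp. max-witness) $T$, and let $L:=L(T)$. By Observation 9, best responses from $L$ do not enter spurs, so they do not follow arcs backwards either. Every directed cycle visits $h$, so $h\in L$. The arcs leaving $h$ are all labelled $p$, so all successors of $h$ are in $L$. Since $h$ and its successors contain all outcomes, $p$ is the best outcome for $b$ and $q$ is the best for $a$.

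Suppose that some conjunction is true. We show by induction that each arc of its main path is in $T$ and has its head in $L$.

- The first arc is a best response, and so is any arc that is the only one leaving its tail. Lemma 4(1) applies to these.
- At a branching vertex of the max-failing version, the best label is $x$ or $y$. Hence it is $y$, and Lemma 4(1) applies again.
- At a branching vertex of the failing version, the incoming arc $x$ is in $T$ and has an improvement step to the arc $y$, which is therefore in $T$. The other player can improve from there to the next arc, so the head of the arc $y$ is in $L$.

So the last vertex of the main path is in $L$, although no arc leaves it. This is a contradiction.

Conversely, let a linear pair on $X$ falsify every conjunction. Extend it by $z\prec_a p\prec_a X\prec_a q$ and $z\prec_b q\prec_b X\prec_b p$. Truncate each main path just before the arc $y$ of its first false comparison.

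In the max-failing version, consider the truncated paths and the return paths from their last vertices. At each of their vertices, the best responses are exactly the next vertices on these paths. So these vertices form a trap.

In the failing version, let $T$ consist of the arcs of the truncated paths, the arcs of all return paths starting on them, and the extra spurs. Consider a vertex of one of these paths. The profiles on this line that its mover prefers to the incoming label are exactly its outgoing arcs in $T$ and its extra spurs, and the best of them are outgoing arcs. Also, no improvement is possible from a spur along its leaf. So $T$ is closed under improvement and has no NE. ∎

*Proof of Theorem 18.* Fix $d$, and take a $d$-CNF formula on $n$ variables, with $n$ large. Let $t:=\lfloor\log_2(n/\log_2^2n)\rfloor$ and $g:=\lceil n/(2t)\rceil$. After padding, split the variables into $2g$ groups of size $t$, indexed by $(j,\pi)\in\{1,\dots,g\}\times\{a,b\}$. Identify the assignments of a group with the integers $0\le i<2^t$.

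Let $X:=\{x_1,\dots,x_g\}\sqcup\{\mu_0,\dots,\mu_{2^t}\}$. List as conjunctions all the single comparisons

$$\mu_{i+1}\prec_\pi\mu_i,\qquad x_j\prec_\pi\mu_0,\qquad \mu_{2^t}\prec_\pi x_j.$$

A linear pair that falsifies them assigns to each group $(j,\pi)$ the unique $i$ with $\mu_i\prec_\pi x_j\prec_\pi\mu_{i+1}$. Every assignment arises in this way.

For each clause, and each assignment of the groups meeting the clause that falsifies it, list also the conjunction describing this assignment. There are at most $2^{td}\le n^d$ of them per clause. The formula is satisfiable iff some linear pair on $X$ falsifies the whole list.

Lemma 19 yields in polynomial time a structure with $k=g+2^t+4\sim n/(2\log_2 n)$ outcomes, so $\log_2 k!\sim n/2$. An algorithm as in the theorem, with $\epsilon<2$ without loss of generality, would therefore decide $d$-SAT in time $2^{(1-\epsilon/2+o(1))n}$ for every $d$. This contradicts SETH. ∎
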